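# Learning Latent Variable Models from Minor Clusters: The Sharp Trade-off Between Indicators and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise cluster comparison learns a discrete latent variable model by comparing major clusters, in which every variable follows its parents, with minor clusters, in which some variables deviate. We ask how many simultaneous deviations must be seen to learn an arbitrary latent graph, and how much data this takes. Suppose that deviations have probability of order $\varepsilon$, and that every latent has at most $d$ parents and at least $m\ge2$ pure indicators. Given which of the $n$ observed variables measure exogenous latents, we prove that

$$\Theta\left(\varepsilon^{-\max(d,\,2d-m)}\log (n/\delta)\right)$$

data points are necessary and sufficient to recover the latents, their cardinalities, the directed graph, and its mechanisms with probability $1-\delta$. The bound holds for all $\varepsilon$ below a constant independent of $n$, needs no faithfulness assumption, and is attained in polynomial time. Under arbitrary bounded selection bias, the same bound holds if $m>d$, and learning is impossible if $m\le d$. When the exogenous latents are unknown, we determine the remaining ambiguity exactly for a class that includes all polytrees.

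**Keywords:** causal discovery, minor cluster, pure measurement model, sample complexity, selection bias

## 1. Introduction

A latent variable model (LVM) explains measurements through unobserved variables that influence one another. When these influences are nearly deterministic, most data points repeat what the mechanisms usually do, and many graphs explain them equally well. The evidence about the graph lies in the exceptions. An exception in a latent variable, however, can be imitated by errors in its measurements.

Asbeh and Lerner (2016) built their LPCC algorithm on such exceptions. They call the most probable value of a variable given its parents *major*, call the other values *minor*, and define the *order* of a cluster as the number of minor values behind it. Although they define clusters of every order, LPCC uses only orders zero and one. It requires two indicators per latent, forbids latent descendants of latent colliders, and has no sample-size guarantee. Which order is needed for a general graph? And can two indicators still reveal it?

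Work on discrete LVMs has concentrated on identifiability and consistency. Allman et al. (2009) identified parameters from three conditionally independent views. For a known number of binary latents, Gu (2025) showed that two indicators each identify the measurement graph, though not always the parameters. Chen et al. (2024) identified a general latent graph up to Markov equivalence, assuming faithfulness, full-rank tables, and three indicators per latent with more categories than the latents. Lee and Gu (2025) and Zhang et al. (2026) treat measurement models that need not be pure. Dai et al. (2025) handle selection bias in linear Gaussian LVMs.

Sample size is better understood for other models. Logarithmic bounds are known for latent trees (Choi et al., 2011), and optimal rates are known for fully observed Gaussian graphs with equal variances (Gao et al., 2022). For fully observed discrete networks, Gao and Aragam (2021) replaced faithfulness by entropy conditions and obtained bounds polynomial in the number of variables. We know of no matching upper and lower bounds for discrete LVMs with a general latent graph.

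In this study, we obtain such bounds when minor values are rare. The order that is needed equals the in-degree $d$. Two indicators always suffice, but each indicator short of $d$ multiplies the sample size by $1/\varepsilon$ (Table 1).

| Indicators per latent | Unbiased data | Arbitrary bounded selection |
|---|---|---|
| $2\le m<d$ | $\varepsilon^{-(2d-m)}\log(n/\delta)$ | impossible |
| $m=d$ | $\varepsilon^{-d}\log(n/\delta)$ | impossible |
| $m>d$ | $\varepsilon^{-d}\log(n/\delta)$ | $\varepsilon^{-d}\log(n/\delta)$ |

Table 1: Minimax sample size, up to constant factors.

The paper is organized as follows:

- **Section 2: Preliminaries to LVM learning** gives the assumptions and the main theorems;
- **Section 3: Preliminaries to the algorithm** relates minor values to the graph and to cluster sizes;
- **Section 4: Overview of the algorithm** begins with an example, proves each step correct, and shows optimality;
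- **Section 5: Identification of exogenous latents** determines what can be learned without side information;
- **Section 6: Discussion and future research** lists conclusions and limitations; and
- **Appendix A** contains the two longer proofs.

## 2. Preliminaries to LVM learning

Fix integers $d\ge1$, $m\ge2$, $q\ge2$, and a real number $\Gamma\ge q$.

**Assumption 1** *The model is a Bayesian network over latents $\mathbf L$ and at most $n$ observed variables. Every variable has between $2$ and $q$ values. Every observed variable has no children and a single parent, which is latent. Every latent has at most $d$ parents and at least $m$ observed children, called its indicators.*

The depth and out-degree of the latent graph are unrestricted, and colliders may have latent descendants.

**Assumption 2** *Every endogenous variable $V$ has a major function $f_V$, which assigns a major value to each configuration of its parents. Each other value is minor and has conditional probability in $[\varepsilon/\Gamma,\Gamma\varepsilon]$. Every value of an exogenous (parentless) latent has probability at least $1/\Gamma$.*

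The minor probabilities are unknown and may vary with the variable, the value, and the parent configuration.

**Assumption 3** *The major function of an observed variable is injective. The major function of an endogenous latent depends on each of its parents.*

Assumption 2 is a quantitative strengthening of Assumption 6 of Asbeh and Lerner (2016), and Assumption 3 weakens their Assumption 7. The class contains unfaithful models, such as a noisy parity of uniform bits.

**Definition 1** *The scheme of a model is its latent graph together with the major functions of its endogenous latents. The order $E(x)$ of a configuration $x$ of $\mathbf L$ is the number of latents that have minor values in $x$.*

**Definition 2** *A learner recovers a model if it outputs the grouping of the indicators, their major functions, and the scheme, up to renaming the latents and their values.*

Exact recovery needs side information, because a chain of binary copies with symmetric noise can be reversed without changing the distribution. Until Section 5, the learner is therefore given the set **OEX** of indicators of exogenous latents. It also knows $d,m,q,\Gamma$, and $\varepsilon$. Let $N^*$ be the least number of i.i.d. data points from which some learner recovers every model satisfying Assumptions 1–3 with probability at least $1-\delta$. Put

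$$k=\max(d,\,2d-m).$$

**Theorem 1** *There are $\varepsilon_0,c_1,c_2>0$, depending only on $d,m,q,\Gamma$, such that for all $\varepsilon\le\varepsilon_0$, $n\ge m(d+2)$, and $\delta\le1/16$,*

$$c_1\,\varepsilon^{-k}\log(n/\delta)\ \le\ N^*\ \le\ c_2\,\varepsilon^{-k}\log(n/\delta).$$

*For fixed $d,m,q,\Gamma$, the upper bound is attained in time polynomial in $n$ and the sample size.*

**Definition 3** *Fix $\Lambda\ge2$. Under bounded selection, each individual enters the data with an unknown probability in $[1/\Lambda,1]$, which may be any function of its latent and observed values.*

**Theorem 2** *Under bounded selection:*

1. *if $m>d$, Theorem 1 remains true, with constants that also depend on $\Lambda$;*
2. *if $m\le d$, then for every $\varepsilon\le\varepsilon_0$, two models with the same **OEX** and different latent adjacencies can give the same distribution of the data.*

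## 3. Preliminaries to the algorithm

We write $P$ for probability in the model and $p$ for marginal probabilities of latents. "Earlier" and "later" refer to a fixed topological ordering of the latents. From here on, "child" means latent child.

We write $s\lesssim t$ if $s\le Kt$ for a constant $K$ depending only on $d,m,q,\Gamma$ (and $\Lambda$, under selection), and $s\asymp t$ if also $t\lesssim s$. The algorithm uses a threshold $\gamma>0$. **No implied constant depends on $\gamma$.** We choose $\gamma$ sufficiently small relative to these finitely many constants and set $\varepsilon_0=\gamma^3$. In particular, each product of boundedly many major probabilities below is at least $1/2$.

### 3.1 Minor values reveal the graph

A minor value acts as an unrecorded intervention, much like a value injected into a circuit (Angluin et al., 2009). Lemma 1 bounds the number of such values needed to expose a difference. Its proof adapts the induction of the Schwartz–Zippel lemma (Schwartz, 1980).

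**Lemma 1** *Let $F\not\equiv0$ be a sum of real functions, each depending on at most $r$ latents. Then:*

1. *$P(F\ne0)\ge(\varepsilon/\Gamma)^r$; and*
2. *$F(x)\neq0$ for some $x$ of order at most $r$ in which only latents on which $F$ depends have minor values.*

**Proof** Both claims are clear if $F$ is constant, which covers $r=0$. Otherwise, let $V$ be the last latent on which $F$ depends. Choose values $a,b$ such that $\Delta=F|_{V=a}-F|_{V=b}\not\equiv0$. Terms not involving $V$ cancel, so $\Delta$ is a sum of functions of at most $r-1$ latents. It depends only on latents earlier than $V$ on which $F$ depends.

Wherever $\Delta\ne0$, one of $a,b$ makes $F$ nonzero. Given the earlier latents, this value has probability at least $\varepsilon/\Gamma$, and the first claim follows by induction. For the second, take the configuration supplied for $\Delta$, give $V$ this value, and reset the later endogenous latents successively to their major values. ■

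A set $\mathbf A$ of latents is *ancestral* if it contains the parents of its members. The next lemma recognizes its sinks. Below, $p(w,a)$ abbreviates $P(\mathbf W=w,V=a)$.

**Lemma 2** *Let $\mathbf A$ be ancestral, and let $V\in\mathbf A$ be endogenous.*

1. *If $V$ has no child in $\mathbf A$, then $p(w,b)\gtrsim\varepsilon\,p(w,a)$ for all $\mathbf W\subseteq\mathbf A\setminus\{V\}$ and all $w,a,b$.*
2. *Otherwise, there are $\mathbf W\subseteq\mathbf A\setminus\{V\}$ with $|\mathbf W|\le2d$, and $w,a,b$, such that $p(w,a)\gtrsim\varepsilon^{d-1}$ and $p(w,b)\lesssim\varepsilon^2p(w,a)$.*

**Proof** In the first case, $\mathbf A\setminus\{V\}$ contains all parents and no descendants of $V$. Given this set, $b$ has probability at least $\varepsilon/\Gamma$. Summing out the latents outside $\mathbf W$ proves the claim.

In the second case, let $C$ be the first child of $V$ in $\mathbf A$, and let $\mathbf Z$ be its other parents. No member of $\mathbf Z$ descends from $V$, since a path to it would pass through an earlier child in $\mathbf A$. By Assumption 3, $f_C(\cdot,z)$ is nonconstant for some $z$. By Lemma 1, $p(z)\gtrsim\varepsilon^{d-1}$.

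Extend $z$ to its most probable extension $y$ on $\mathbf Z\cup\mathbf{Pa}_V$, so that $p(y)\ge q^{-d}p(z)$. Put $a=f_V(y)$, and choose $b$ with $f_C(b,z)\ne f_C(a,z)$. Let $w$ consist of $y$ and the value $C=f_C(a,z)$. Both $V$ and $C$ are major in $(w,a)$ and minor in $(w,b)$. The local Markov property gives $p(w,a)\ge p(y)/2$ and $p(w,b)\le(\Gamma\varepsilon)^2p(y)$. ■

### 3.2 From cluster sizes to latent probabilities

A *cluster* is the set of data points that share a configuration of some of the observed variables. We use only clusters on at most $m(2d+1)$ variables, and write $\hat P$ for their relative sizes.

**Definition 4** *An estimate $\hat t$ of a probability $t$ is accurate if $\hat t\lesssim t+\gamma^3\varepsilon^d$ and $t\lesssim\hat t+\gamma^3\varepsilon^d$.*

For an accurate estimate, $\hat t\asymp t$ as soon as either number is $\gtrsim\gamma\varepsilon^d$. Put $\eta=\gamma^3\varepsilon^{k/2}$.

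**Proposition 1** *Let $\tilde P$ be the distribution of the data, with or without selection. With $N=O(\eta^{-2}\log(n/\delta))$ data points, with probability at least $1-\delta$, every cluster satisfies*

$$\left|\sqrt{\hat P}-\sqrt{\tilde P}\right|\le\eta. \tag{1}$$

*In that event, every $\hat P$ is an accurate estimate of $P$.*

**Proof** The Kullback–Leibler divergence between Bernoulli distributions with means $s,t$ is at least $(\sqrt s-\sqrt t)^2$. By the Chernoff bound, (1) fails for a given cluster with probability at most $2e^{-N\eta^2}$. A union bound over at most $(qn+1)^{m(2d+1)}$ clusters gives the first claim. For the second, (1) implies $\hat P\le2\tilde P+2\eta^2$ and $\tilde P\le2\hat P+2\eta^2$, while $\tilde P\asymp P$ and $\eta^2\le\gamma^3\varepsilon^d$. ■

Measurement error can be removed by inverting the error matrices when these are known (Kuroki and Pearl, 2014). With two indicators, they may not even be identifiable. We show that *any* error matrices that fit the data will do.

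**Definition 5** *Let $I$ be a set of at most $q^{2d+1}$ elements. A triple $(p,\Phi,\Psi)$ is admissible if:*

- *$p$ is a probability vector on $I$;*
- *$\Phi$ and $\Psi$ are nonnegative $I\times I$ matrices with diagonal entries in $[1/2,1]$; and*
- *the off-diagonal entries are at most $\Gamma\varepsilon$ in $\Phi$ and at most $(\Gamma\varepsilon)^{m-1}$ in $\Psi$.*

*The table of the triple is $M=\Phi\,\mathrm{diag}(p)\,\Psi^{\mathsf T}$.*

**Lemma 3** *If the tables of admissible triples $(p,\Phi,\Psi)$ and $(p',\Phi',\Psi')$ satisfy $|\sqrt M-\sqrt{M'}|\le\zeta$ entrywise, then for every $l\in I$,*

$$p'(l)\lesssim p(l)+\zeta^2+\zeta\,\varepsilon^{m/2}.$$

The proof, in Appendix A, inverts one matrix from each triple. The device resembles doubly robust estimation (Robins et al., 1994), in which one correct nuisance model out of two suffices.

## 4. Overview of the algorithm

We begin with an example that explains the exponent $k$. Take binary latents $U,T_1,\dots,T_d,V$, each with $m$ binary indicators that copy it. Let $U$ be exogenous and uniform, and let every minor probability equal $\varepsilon$. Put $f_{T_1}=U$, and $f_{T_i}=U\oplus T_1$ for $i\ge2$. Two models differ in one parent of $V$:

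$$G_0:\ f_V=T_1\cdot\mathbf 1[T_2=\dots=T_d=0],\qquad G_1:\ f_V=U\cdot\mathbf 1[T_2=\dots=T_d=0].$$

For $d=1$, the second factor equals 1. Both models satisfy Assumptions 1–3.

The latents $T_2,\dots,T_d$ are alarms that silence $V$ when $T_1$ miscopies $U$. The models disagree only if $T_1$ miscopies and every alarm fails, which has probability $\varepsilon^d$. Each resulting observed pattern also arises from a configuration of order zero when all $m$ indicators of one latent fail. Thus, a signal of size $\varepsilon^d$ must be detected against a background of size $\varepsilon^m$.

Sections 4.1–4.3 show that no model is harder, assuming that (1) holds. Section 4.4 turns the example into a lower bound.

### 4.1 Identification of latent variables and their values

Call a pair of values $(\alpha,\beta)$ of observed variables $X,Y$ *supported* if, for some configuration $r$ of at most two other observed variables,

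$$\hat P(\alpha,\beta,r)\ge\gamma\max(\varepsilon,\hat P(r)).$$

The next proposition is a local version of the rule by which LPCC groups variables that change together.

**Proposition 2** *$X$ and $Y$ have different parents if and only if two supported pairs agree in exactly one coordinate.*

**Proof** Suppose that they share a parent, and call the pairs $(f_X(a),f_Y(a))$ *matched*. An unmatched pair requires a minor value, so $P(\alpha,\beta,r)\le\Gamma\varepsilon P(r)$. Hence,

$$\hat P(\alpha,\beta,r)\lesssim\varepsilon\hat P(r)+\gamma^3\varepsilon\lesssim\gamma^3\max(\varepsilon,\hat P(r)),$$

and the pair is not supported. Distinct matched pairs differ in both coordinates, by injectivity.

Suppose now that the parents are $U\ne V$, with $U$ the earlier one and the parent of $X$. Choose $a$ with $P(U=a)\ge1/q$. Every value $b$ of $V$ has $p(a,b)\gtrsim\varepsilon$. Take other indicators $X'$ of $U$ and $Y'$ of $V$, and let $r=(f_{X'}(a),f_{Y'}(b))$. Then

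$$P(f_X(a),f_Y(b),r)\ge p(a,b)/2,\qquad P(r)\le p(a,b)+\Gamma\varepsilon\lesssim p(a,b).$$

By accuracy, $(f_X(a),f_Y(b))$ is supported for every $b$. ■

For indicators $X,Y$ of the same latent, repeatedly select the largest entry of the table $\hat P(X,Y)$ and delete its row and column. Stop when no remaining entry is at least $\gamma\varepsilon$.

**Proposition 3** *The selected entries are exactly the matched pairs.*

**Proof** Suppose that all earlier selections were matched. Let $\pi$ be the largest probability of a latent value not yet found, with $\pi=0$ if there is none.

Consider a remaining unmatched entry. At most two latent values make one of its coordinates major, and neither has been found. Its probability is therefore at most $2\Gamma\varepsilon\pi+(\Gamma\varepsilon)^2$, and its estimate is $\lesssim\gamma^3(\pi+\varepsilon)$.

If a value remains, then $\pi\ge\varepsilon/\Gamma$ and some remaining matched entry has estimate $\gtrsim\pi$. A matched entry is therefore selected. If no value remains, all remaining entries are below $\gamma\varepsilon$. ■

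Pairing one indicator of a latent with each of its other indicators yields the values of the latent and the major functions of its indicators.

### 4.2 Estimation of latent probabilities

**Proposition 4** *Suppose that there is no selection, or that $m>d$. Then accurate estimates $\hat p$ of all marginal probabilities of at most $2d+1$ latents can be computed in time polynomial in $n$ and $N$.*

**Proof** Fix such a set of latents, and let $I$ be its set of configurations. Choose $m$ indicators of each latent, and call one of them leading. Say that an indicator $X$ *shows* $a$ if $X=f_X(a)$. Let $M(x,x')$ be the probability that the leading indicators show $x$ and the other chosen indicators show $x'$. Let $\hat M$ be its empirical version.

Let $\Phi(x,z)$ and $\Psi(x',z)$ be the conditional probabilities of these two events given the latent configuration $z$. By conditional independence, $M=\Phi\,\mathrm{diag}(p)\,\Psi^{\mathsf T}$. By injectivity, an off-diagonal entry requires at least one minor value in $\Phi$ and at least $m-1$ in $\Psi$. The triple is thus admissible.

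*Without selection,* search for an admissible triple $(\hat p,\Phi',\Psi')$ whose table satisfies $|\sqrt{M'}-\sqrt{\hat M}|\le2\eta$. The table is a Lipschitz function of boundedly many parameters. Hence, by (1), a grid of admissible triples with mesh a small constant times $\eta^2$ contains a solution. This grid has size polynomial in $1/\eta$.

Apply Lemma 3 in both directions with $\zeta=3\eta$. Since $k\ge d$ and $k+m\ge2d$,

$$\zeta^2+\zeta\varepsilon^{m/2}\lesssim\gamma^3\varepsilon^d,$$

so $\hat p$ is accurate.

*If $m>d$,* with or without selection, put $\hat p(x)=\hat M(x,x)$. This is accurate by Proposition 1, because $p(x)/2\le M(x,x)\le p(x)+(\Gamma\varepsilon)^m$ and $\varepsilon^m\le\gamma^3\varepsilon^d$. ■

### 4.3 Identification of the structural model

The algorithm removes sinks one at a time, as Ghoshal and Honorio (2017) do for Gaussian networks. Let $\mathbf A$ be ancestral and $V\in\mathbf A$ endogenous. In both tests below, $\mathbf W$ ranges over subsets of $\mathbf A\setminus\{V\}$ of size at most $2d$.

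**Proposition 5** *$V$ has a child in $\mathbf A$ if and only if, for some $\mathbf W,w,a,b$,*

$$\hat p(w,a)\ge\gamma\varepsilon^{d-1}\quad\text{and}\quad\hat p(w,b)\le\gamma\varepsilon\,\hat p(w,a). \tag{2}$$

**Proof** If $V$ has a child, the configuration from Lemma 2 has $\hat p(w,a)\asymp p(w,a)\gtrsim\varepsilon^{d-1}$ and

$$\hat p(w,b)\lesssim\varepsilon^2p(w,a)+\gamma^3\varepsilon^d\lesssim\gamma^3\varepsilon\,\hat p(w,a).$$

Thus, (2) holds. If $V$ has no child and the first inequality of (2) holds, Lemma 2 gives $p(w,b)\gtrsim\varepsilon\hat p(w,a)\ge\gamma\varepsilon^d$. Then $\hat p(w,b)\gtrsim\varepsilon\hat p(w,a)$, and the second inequality fails. ■

**Proposition 6** *Let $V$ have no child in $\mathbf A$. Let $g$ map configurations of a set $\mathbf S\subseteq\mathbf A\setminus\{V\}$, with $|\mathbf S|\le d$, to values of $V$. Then $g=f_V$ as functions of the latents if and only if*

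$$\hat p(w,b)\le\hat p(w,g(w))+\gamma\varepsilon^d\quad\text{for all }\mathbf W\supseteq\mathbf S\text{ and all }w,b. \tag{3}$$

**Proof** If $g=f_V$ and $b\ne g(w)$, then $p(w,b)\lesssim\varepsilon p(w,g(w))$. Hence, $\hat p(w,b)\lesssim\varepsilon\hat p(w,g(w))+\gamma^3\varepsilon^d$, which gives (3).

Otherwise, $\mathbf 1[f_V=a]-\mathbf 1[g=a]\not\equiv0$ for some $a$, and Lemma 1 gives $P(f_V\ne g)\gtrsim\varepsilon^d$. So some configuration $w$ of $\mathbf S\cup\mathbf{Pa}_V$ has $f_V(w)\ne g(w)$ and $p(w)\gtrsim\varepsilon^d$. For $b=f_V(w)$, the left side of (3) is $\gtrsim p(w)$ and the right side is $\lesssim\gamma p(w)$. ■

**Proof of the upper bounds in Theorems 1 and 2** Propositions 2–4 give the measurement model and the estimates $\hat p$, and **OEX** marks the exogenous latents. Start from $\mathbf A=\mathbf L$ and repeat the following while $\mathbf A$ contains an endogenous latent:

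1. Use (2) to find an endogenous $V$ with no child in $\mathbf A$. The last endogenous member of $\mathbf A$ is one.
2. Use (3) to find $f_V$. By Assumption 3, the parents of $V$ are the latents on which $f_V$ depends.
3. Delete $V$ from $\mathbf A$, which remains ancestral.

Each round makes $n^{O(d)}$ tests. Proposition 1 gives the sample size. ■

### 4.4 Optimality

Let $p_i$ and $P_i$ be the latent and observed distributions of the example $G_i$, and put $\lambda=\varepsilon/(1-\varepsilon)$.

**Lemma 4** *We have $\sum_o|P_0(o)-P_1(o)|\le2\varepsilon^d$. Moreover, for every $o$,*

$$|P_0(o)-P_1(o)|\le\lambda^{d-m}\min(P_0(o),P_1(o)).$$

**Proof** The distributions $p_0,p_1$ differ only at the four configurations with $U\ne T_1$ and $T_2=\dots=T_d=0$. Each has probability at most $\varepsilon^d/2$ in either model. This proves the first claim.

We have $p_0>p_1$ only at the two of these with $V=T_1$. Call them $x_v$, where $v$ is the value of $V$. Flipping $U$ turns $x_v$ into a configuration $z_v$ of order zero in both models, and $z_0\ne z_1$. Moreover,

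$$p_0(x_v)=\tfrac12\varepsilon^d(1-\varepsilon)=\lambda^dp_1(z_v),\qquad P(o\mid x_v)\le\lambda^{-m}P(o\mid z_v).$$

Therefore,

$$P_0(o)-P_1(o)\le\sum_vp_0(x_v)P(o\mid x_v)\le\lambda^{d-m}P_1(o).$$

The same argument, applied to the two configurations with $V=U$ and flipping $T_1$, gives $P_1(o)-P_0(o)\le\lambda^{d-m}P_0(o)$. ■

**Proof of the lower bound in Theorem 1** We use the standard Hellinger testing argument (Tsybakov, 2009, Chapter 2). By Lemma 4,

$$h:=\sum_o\left(\sqrt{P_0}-\sqrt{P_1}\right)^2=\sum_o\frac{|P_0-P_1|^2}{(\sqrt{P_0}+\sqrt{P_1})^2}\le2\varepsilon^d\min(1,\lambda^{d-m})\lesssim\varepsilon^k.$$

In particular, $h\le1$. By the Cauchy–Schwarz inequality, the Bayes error for deciding between equally likely $G_0$ and $G_1$ from $N$ points satisfies

$$\tau=\tfrac12\sum\min(P_0^{\otimes N},P_1^{\otimes N})\ge\tfrac14(1-h/2)^{2N}\ge\tfrac14e^{-2Nh}.$$

Take $J=\lfloor n/(m(d+2))\rfloor$ disjoint copies of the example, each chosen independently and uniformly from $\{G_0,G_1\}$. The set **OEX** does not depend on these choices. The posterior factorizes over the copies, so a learner recovers all of them with probability at most $(1-\tau)^J\le e^{-J\tau}$.

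Success with probability $1-\delta\ge e^{-2\delta}$ therefore requires $\tau\le2\delta/J$, which gives

$$N\ge\frac{\log(J/(8\delta))}{2h}.$$

Since $J/(8\delta)\ge2$ and $J\gtrsim n$, this is $\gtrsim\varepsilon^{-k}\log(n/\delta)$. ■

**Completion of the proof of Theorem 2** The lower bound in part 1 follows from Theorem 1, since selection may retain everyone. For part 2, let $G_i$ retain $o$ with probability $\min(P_0(o),P_1(o))/P_i(o)$. When $m\le d$, Lemma 4 shows that this is at least $1/2$. Both selected distributions are then proportional to $\min(P_0,P_1)$, so they are equal. ■

The models $G_0$ and $G_1$ have different adjacencies. These bounds therefore also apply to learning only the Markov equivalence class, even when the measurement model and its parameters are known.

## 5. Identification of exogenous latents

We now withhold **OEX** and ask what the order function $E$ determines. This function is a ranking of the kind studied by Goldszmidt and Pearl (1996). All schemes below have in-degree at most $d$ and satisfy Assumption 3.

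**Definition 6** *Let $C$ be a child of $V$. At a given configuration, the response of $C$ is $f_C$ viewed as a function of $V$, with its other arguments held fixed. The child is active if its response is nonconstant.*

**Definition 7** *Suppose that $V$ is exogenous, that the response of its child $C$ is always bijective, and that the other parents $\mathbf Z$ of $C$ do not descend from $V$. The reversal of $V\to C$ makes $C$ exogenous and gives $V$ the parents $\{C\}\cup\mathbf Z$, with $f_V(\cdot,z)$ the inverse of $f_C(\cdot,z)$.*

A reversal preserves acyclicity, the in-degree bound, Assumption 3, and $E$. It resembles the covered edge reversal of Chickering (1995), but it can change adjacencies.

Schemes with the same $E$ cannot be distinguished in the worst case. Take uniform exogenous latents, and give each minor value of a $q_V$-valued latent the probability $\varepsilon/(1+(q_V-1)\varepsilon)$. Then $p(x)\propto\varepsilon^{E(x)}$. In particular, diverging and serial connections of binary latents can have the same distribution. Orienting the former, as Asbeh and Lerner (2016) propose, therefore needs further information.

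**Definition 8** *A scheme is plain if, for every latent $V$:*

1. *no set of two or more children of $V$ has exactly one active member at every configuration; and*
2. *whether a child of $V$ is active does not depend on another child of $V$ that has more values than $V$.*

Suppose that no two children of a latent are adjacent or have a second common parent. Their activities then depend on disjoint sets of non-children, so both conditions hold. Thus, every polytree is plain. The second condition is void when all latents have the same cardinality.

**Theorem 3** *Let $H$ be a plain scheme and $H'$ any scheme on the same latents, with order functions $E$ and $E'$. The following are equivalent:*

1. *$\min(E,d+1)=\min(E',d+1)$;*
2. *$H'$ is obtained from $H$ by a sequence of reversals;*
3. *$E=E'$.*

The proof is in Appendix A. Configurations of order at most $d$ therefore determine a plain scheme up to reversals.

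Order $d-1$ does not suffice. The schemes of $G_0$ and $G_1$ have different order functions but the same configurations of each order below $d$. They are plain, because they are binary and all but at most one child of each latent is always active.

**Corollary 1** *Fix $n\ge m(d+2)$, and let $\varepsilon_0$ and the constants depend on $n$ as well. Without **OEX**, the minimax sample size for recovering plain models up to reversals is $\Theta(\varepsilon^{-k}\log(1/\delta))$.*

**Proof** Propositions 1–4 do not use **OEX**. With constants depending on $n$, their proofs apply to clusters on any number of variables and to the whole of $\mathbf L$. Since $p(x)\asymp\varepsilon^{E(x)}$, for each $j\le d$ we have $E(x)\le j$ if and only if $\hat p(x)\ge\gamma\varepsilon^j$. This determines $\min(E,d+1)$. By Theorem 3, any scheme with this truncated order function is a correct output. The pair $G_0,G_1$ gives the lower bound, as in Section 4.4. ■

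For schemes that are not plain, configurations of order at most $d+1$ still determine $E$. This follows from Lemma 1, because $E-E'$ is a sum of functions of at most $d+1$ latents.

## 6. Discussion and future research

Our results give three answers about learning from minor clusters:

1. The order that is needed is the in-degree $d$.
2. Two indicators per latent suffice for every latent graph. Each additional indicator saves a factor of $1/\varepsilon$ in sample size until there are $d$ of them, and later ones save at most a constant factor.
3. The number of indicators needed to tolerate arbitrary bounded selection is exactly $d+1$.

The following problems remain open:

1. The threshold $\varepsilon_0$ is small and has not been optimized. Our results do not cover weak indicators, to which rank-based identification may still apply.
2. Without **OEX**, our constants depend on $n$. We do not know whether logarithmic dependence on $n$ is then attainable.
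3. We do not know whether order $d$ determines $E$ for schemes that are not plain.

## Appendix A. Proofs of Lemma 3 and Theorem 3

**Proof of Lemma 3** Expanding around the diagonal parts in Neumann series shows that $\Phi$ and $\Psi'$ are invertible. Let $u$ be row $l$ of $\Phi^{-1}$, and let $v$ be row $l$ of $(\Psi')^{-1}$. The same expansions give

$$u(l)\asymp1,\quad v(l)\asymp1,\qquad |u(x)|\lesssim\varepsilon,\quad |v(x)|\lesssim\varepsilon^{m-1}\quad(x\ne l).$$

Both $u\Phi$ and $v\Psi'$ equal the $l$th unit vector. Hence,

$$uMv^{\mathsf T}=p(l)\,(v\Psi)(l)\asymp p(l),\qquad uM'v^{\mathsf T}=(u\Phi')(l)\,p'(l)\asymp p'(l). \tag{4}$$

Put $\omega(x,x')=|u(x)||v(x')|$, so that $\sum\omega\lesssim1$. For $z\ne l$, we have $(|u|\Phi)(z)\lesssim\varepsilon$ and $(|v|\Psi)(z)\lesssim\varepsilon^{m-1}$. Therefore,

$$\sum\omega M=\sum_zp(z)\,(|u|\Phi)(z)\,(|v|\Psi)(z)\lesssim p(l)+\varepsilon^m.$$

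Entrywise, $|M-M'|\le2\zeta\sqrt M+\zeta^2$. By the Cauchy–Schwarz inequality,

$$|u(M-M')v^{\mathsf T}|\lesssim\zeta\sqrt{p(l)+\varepsilon^m}+\zeta^2\lesssim p(l)+\zeta^2+\zeta\varepsilon^{m/2}.$$

Combining this with (4) proves the lemma. ■

**Proof of Theorem 3** The implications $2\Rightarrow3\Rightarrow1$ are immediate. We prove $1\Rightarrow2$ by induction on the number of latents.

If $H'$ has no endogenous latent, then $E'\equiv0$, so $E\equiv0$ and $H=H'$. Otherwise, let $V$ be endogenous and childless in $H'$. Write configurations as $(y,a)$, where $a$ is the value of $V$. Then $E'(y,a)=E'_0(y)+\mathbf 1[a\ne f'_V(y)]$, so condition 1 gives:

- **(a)** If $\min_aE(y,a)\le d$, the minimum is attained only at $f'_V(y)$.
- **(b)** If $E(y,a)\le d-1$, then $E(y,b)\le E(y,a)+1$ for every $b$.

We first make $V$ endogenous and childless in $H$, using at most one reversal. In both cases below, children, responses, and the topological ordering refer to $H$.

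*Case 1: $V$ is endogenous in $H$.*

Suppose that $V$ has a child, and let $C$ be the first. The other parents of $C$ do not descend from $V$. By Lemma 1, $C$ is active at some configuration of order at most $d-1$. Reset $V$ and its descendants successively to their major values. The order does not increase, and $C$ stays active.

A suitable change of $V$ alone now makes both $V$ and $C$ minor. It removes no minor value, because all children of $V$ were major. This contradicts (b), so $V$ is childless.

*Case 2: $V$ is exogenous in $H$.*

By (a), some child of $V$ is active at every configuration of order at most $d$. We need the following claim.

**Claim.** *No configuration has all three of these properties: at least two children are active, the first two being $C$ and then $C'$; the value $c$ of $C$ lies in the image of its response; and the latents earlier than $C'$, other than $C$, have at most $d-1$ minor values.*

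Suppose that one does, and let $\rho,\rho'$ be the responses of $C,C'$. The set $\rho^{-1}(c)$ is nonempty and proper. Since $\rho'$ is nonconstant, there are $a\in\rho^{-1}(c)$ and $b\notin\rho^{-1}(c)$ with $\rho'(a)\ne\rho'(b)$.

Set $V=a$, and reset $C'$ and all later endogenous latents to their major values. Now $C$ is major. The other latents earlier than $C'$ are non-children or inactive children, so whether they are minor does not depend on $V$. The order is thus at most $d-1$. Changing $V$ to $b$ makes $C$ and $C'$ minor and removes no minor value. This contradicts (b) and proves the claim.

Suppose now that $V$ has at least two children. Let $F$ be the number of active children minus one. It is a sum of functions of at most $d-1$ latents. Since $H$ is plain, $F\not\equiv0$, and $F$ does not depend on any child with more values than $V$. Lemma 1 gives a configuration of order at most $d-1$ at which $F\ne0$ and every such child is major. At least one child is active there, so at least two are.

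Let $C$ be the first active child, with response $\rho$. By the claim, the value of $C$ is outside the image of $\rho$. Thus $C$ is minor, so it has no more values than $V$. As $\rho$ is not onto, there are $a\ne a'$ with $\rho(a)=\rho(a')$.

Set $V=a$, and reset $C$ and all later endogenous latents to their major values. The order is at most $d-1$, and $C$ is still the first active child. By the claim, it is the only one. Then both $a$ and $a'$ minimize $E(y,\cdot)$, contradicting (a).

Hence, $V$ has exactly one child $C$. By Lemma 1, every configuration of $C$ and its other parents extends to one of order at most $d$. There, $E(y,a)$ is a constant plus $\mathbf 1[\rho(a)\ne c]$, where $\rho$ is the response and $c$ the value of $C$. By (a), $c$ has exactly one preimage. The response is therefore always bijective. No other parent of $C$ descends from $V$, since $C$ is the only child. Reversing $V\to C$ makes $V$ endogenous and childless.

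*Induction step.*

In both cases, we now have $E(y,a)=E_0(y)+\mathbf 1[a\ne f_V(y)]$, where $E_0$ is the order function of the scheme $H_0$ obtained by deleting $V$. This scheme is plain, because each latent retains a subset of its original children, with unchanged major functions.

By (a), $f_V=f'_V$ wherever $E_0\le d$. Applying Lemma 1 in $H_0$ to each function $\mathbf 1[f_V=a]-\mathbf 1[f'_V=a]$ shows that $f_V=f'_V$ everywhere.

Minimizing condition 1 over the value of $V$ gives $\min(E_0,d+1)=\min(E'_0,d+1)$. By induction, reversals transform $H_0$ into $H'$ with $V$ deleted. Restoring the childless latent $V$ creates no directed path between other latents. These reversals therefore remain valid, and they end at $H'$. ■
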